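# Sharp Robustness Guarantees for Spectral Watermarks of Synthetic Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for synthetic tables is useful only if it survives perturbation of the released data. The main robustness theorem for the spectral watermark Tab-Drw (Zhao et al., 2025) bounds the expected Z-score from below, for Gaussian rows, Gaussian noise, and a detector that knows the embedded bits. We determine the best possible bound in this setting and identify the least favorable distribution of the Z-score. Our bound decays like $1/\sigma$ in the noise level, whereas the earlier one is $O(1/\sigma^2)$. It implies the earlier bound when the fraction $\gamma$ of eligible frequencies is at least $1/\sqrt2$, and it shows that the earlier bound can fail whenever $\gamma<2/\pi$. We also prove sharp bounds for non-Gaussian data and noise. Finally, we remove the assumption of known bits. We construct a detector that ignores row order and controls false positives on every table. Under an explicit condition on the significance level, a periodic embedding rule with this detector attains the optimal sample size among all watermarks, up to a constant factor.

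**Keywords:** Watermarking, Synthetic Tabular Data, Robustness, Order Statistics

**Mathematics Subject Classification (2020):** Primary 62H15; Secondary 62F35, 62G30.

## 1 Introduction

Organizations that cannot share their records often release synthetic tables instead. Once such a table circulates, its origin is hard to establish. A watermark helps by making small changes, determined by a secret key, that the key holder can later test for.

Recipients may add noise, discard rows, or reorder them. A robustness guarantee should therefore say how much signal survives and how many rows the test needs. It should also account for any information that the detector must recover from the attacked table. We study these questions for watermarks placed in the Fourier coefficients of each row.

### 1.1 Existing Work

Post-editing watermarks modify a table after generation. He et al. (2024) move values into secretly chosen intervals, and Ngo et al. (2024) let one column determine the intervals used in another. Tab-Drw (Zhao et al., 2025) works with the imaginary parts of $m=\lfloor(p-1)/2\rfloor$ Fourier coefficients in each row of an $N\times p$ table. Among the fraction $\gamma$ of smallest magnitude, it multiplies by $-\delta$ those whose sign disagrees with a pseudorandom bit.

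For rows drawn from $\mathcal N(0,\Sigma)$ and Gaussian noise of variance $\sigma^2$, Theorem 2 of Zhao et al. states that

$$
\mathbb E Z\ \ge\ \sqrt{mN}\,\gamma\,[1-\mathcal I(\sigma)-\mathcal I(\sigma/\delta)],\qquad
\mathcal I(s)=\int_0^\infty\max_{\lambda_{\min}\le\lambda\le\lambda_{\max}}\frac{e^{-x^2/\lambda-x^2/s^2}}{\sqrt{\pi\lambda}}\,dx. \tag{1}
$$

Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\Sigma$, and their three-term formula for $\mathcal I$ is the value of this integral.

Their argument has three limitations. It uses a loose tail estimate. It gives the selected coefficients the distribution of unselected ones. It also assumes known bits, although the algorithm recomputes them from the attacked table. The authors further ask whether some modification of the spectrum is provably optimal. We are not aware of later work that sharpens (1). Appendix A discusses other related results.

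| Guarantee | Data | Noise | Bits at detection | Tightness |
|---|---|---|---|---|
| Zhao et al., Theorem 2 | Gaussian | Gaussian | Known | Loose for large $\sigma$; can fail for $\gamma<2/\pi$ |
| Theorem 1 | Gaussian | Gaussian | Known | Attained |
| Theorem 2 | General | General additive | Known | Attained |
| Theorem 3 | Gaussian | Gaussian | Recovered | Optimal order in the range of Section 3.3 |

### 1.2 Our Contribution

1. **The sharp form of the robustness theorem.** Theorem 1 replaces (1) by the exact worst-case value for every $m$. The resulting sample size grows like $\sigma^2$ rather than $\sigma^4$, and it decreases like $1/m$.

2. **General data and noise.** Theorem 2 uses only a symmetry condition and a bound on the probability that a coefficient is small. It allows singular covariances, heavy tails, and dependent rows.

3. **Robustness with recovered bits.** The rank-based generator of Tab-Drw loses the factor $\sqrt m$ in (1), up to a logarithm (Proposition 2). We give another generator and prove a finite-sample guarantee that includes errors in bit recovery (Theorem 3).

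4. **An order-optimal modification.** With distortion $D\le\sigma^2$, level $\alpha$, and fixed power, the optimal number of rows has order $1+\sigma^2\log(1/\alpha)/(mD)$, provided $\alpha$ is not too small. This answers the optimality question up to constants in that range. Some restriction on $\alpha$ is unavoidable for order-invariant tests that are valid on every table.

### 1.3 Organization of the Paper

Section 2 defines the embedding rules, detectors, and bit generators. Section 3 states the results, and Section 4 discusses their scope. The appendices contain further references and all proofs.

## 2 Method

As in the analysis of Zhao et al., we work in the normalized domain and do not model rounding or the refitting of column transformations. We assume $p\ge3$, use natural logarithms, and set $\operatorname{sgn}0=0$.

### 2.1 Watermark Embedding

**Fourier coordinates.** Let $y$ be the unitary discrete Fourier transform of a row $x\in\mathbb R^p$. Put $u_t=\sqrt2\,\Im(y_t)$ for $1\le t\le m$. Let $r\in\mathbb R^{p-m}$ list $y_0$, the numbers $\sqrt2\,\Re(y_t)$ for $1\le t\le m$, and $y_{p/2}$ if $p$ is even. The map $x\mapsto(u,r)$ is orthogonal.

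Both rules below use bits $\zeta_{it}\in\{\pm1\}$ to change $u_i$, and both leave $r_i$ unchanged. The *distortion* of an embedding is $\mathbb E\|X^{\rm wm}-X\|_F^2/(mN)$.

**Definition 1 (Sign rule).** Fix $1\le k\le m$ and $0<\delta\le1$, and put $\gamma=k/m$. Let $S_i$ index the $k$ smallest values of $|u_{it}|$, with ties broken by index. Set

$$
u^{\rm wm}_{it}=\begin{cases}-\delta u_{it},&t\in S_i\text{ and }\zeta_{it}u_{it}<0,\\ u_{it},&\text{otherwise.}\end{cases}
$$

The associated score function is $\psi=\operatorname{sgn}$.

This is the Tab-Drw rule, with its quantile expressed through the number of selected coefficients.

**Definition 2 (Periodic rule).** Given $D>0$ and a noise level $\sigma$, put $\omega=(\sigma^2+D)^{-1/2}$ and set

$$
u^{\rm wm}_{it}=u_{it}+\sqrt D\,\zeta_{it}\operatorname{sgn}\cos(\omega u_{it}).
$$

The associated score function is $\psi(v)=\sin(\omega v)$.

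The periodic rule has distortion at most $D$. It is a constant-step version of the sinusoidal scheme of Furon (2007).

### 2.2 Watermark Detection

The detector receives $X^{\rm wm}+\varepsilon$. Write $(w_i,w_i')$ for the Fourier coordinates of $\varepsilon_i$, and put $v_{it}=u^{\rm wm}_{it}+w_{it}$. The standard Z-score is

$$
Z=\frac1{\sqrt{mN}}\sum_{i=1}^N\sum_{t=1}^m\zeta_{it}\operatorname{sgn}v_{it}. \tag{2}
$$

When no $v_{it}$ vanishes, this is the standardized alignment count that appears in (1).

### 2.3 Pseudorandom Bits Generation

**Rank-based bits.** Tab-Drw ranks the rows by $\langle a,x_i\rangle$, where $a\ne0$ is a secret 0–1 vector. Let $d=\lceil m/2\rceil$. A row of rank $R\in\{0,\dots,N-1\}$ is placed in bin $\min\{2^d-1,\lfloor2^dR/(N-1)\rfloor\}$. Up to fixed signs, its bits at frequencies $2j-1$ and $2j$ are the $j$-th digit of the Gray code of that bin. The detector repeats this computation on the attacked table.

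**Cell-based bits.** We instead use coordinates that embedding leaves unchanged. Fix an integer $0\le J\le p-m$, put $\ell=2.5J\sigma$, and define the *cell*

$$
b(r)=\big(\lfloor|r_1|/\ell\rfloor,\dots,\lfloor|r_J|/\ell\rfloor\big).
$$

For $J=0$ there is a single cell. The key consists of independent uniform signs $\xi_{b,t}$, independent of the data and noise. This is the usual idealization of a keyed hash of $(b,t)$.

The embedder computes $b_i=b(r_i)$ and uses $\zeta_{it}=\xi_{b_i,t}$. The detector computes $b_i'=b(r_i+w_i')$ and the *pooled score*

$$
\widetilde Z=\frac{\sum_{b,t}\xi_{b,t}M_{b,t}}{\|M\|},\qquad M_{b,t}=\sum_{i:\,b_i'=b}\psi(v_{it}). \tag{3}
$$

Here $\|M\|$ is the Euclidean norm, and $\widetilde Z=0$ if $M=0$. This score does not depend on row order and does not use the original table.

## 3 Analysis on Robustness and Distortion

**Assumption 1 (Gaussian model).** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\lambda_{\min}>0$. The entries of $\varepsilon$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of $X$.

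**Assumption 2 (Known bits).** The $\zeta_{it}$ are independent uniform signs, independent of $(X,\varepsilon)$, and available to the detector.

Together these assumptions give the setting of (1). We relax the first in Theorem 2 and drop the second in Section 3.2.

### 3.1 Robustness with Known Bits

This subsection concerns the sign rule. Let $g$ be standard normal and let $F_0(a)=\mathbb P(|g|\le a)$. Define

$$
G(s)=\frac1m\sum_{j=0}^{k-1}(k-j)\binom mj\,\mathbb E\Big[F_0(s|g|)^j\big(1-F_0(s|g|)\big)^{m-j}\Big],
$$

$$
\mu_*=\frac12\left[G\Big(\frac{\sigma}{\sqrt{\lambda_{\min}}}\Big)+G\Big(\frac{\sigma}{\delta\sqrt{\lambda_{\min}}}\Big)\right].
$$

**Theorem 1 (Sharp robustness for Gaussian samples).** Under Assumptions 1 and 2, $Z$ stochastically dominates the score $Z^\circ$ obtained with covariance $\lambda_{\min}I$. In particular,

$$
\mathbb EZ\ \ge\ \mathbb EZ^\circ=\sqrt{mN}\,\mu_*. \tag{4}
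$$

For each pair $\lambda_{\min}\le\lambda_{\max}$, some $\Sigma$ with these extreme eigenvalues attains equality. Moreover,

$$
G(s)\ \ge\ \max\Big\{\gamma-\frac2\pi\arctan s,\ \ \frac\gamma5\min\Big(1,\frac\gamma s\Big)\Big\}, \tag{5}
$$

and $G(s)=1-\frac2\pi\arctan s$ when $\gamma=1$.

Thus no valid bound in terms of the parameters of (1) can exceed (4). As $\sigma\to\infty$, (5) gives a bound of order $1/\sigma$, while the right side of (1) is at most $O(1/\sigma^2)$. The next result compares the two bounds further.

**Proposition 1 (Comparison with the earlier bound).**

1. If $\gamma\ge1/\sqrt2$, then (4) implies (1) for all $\Sigma$, $\delta$, and $\sigma$.
2. If $\gamma<2/\pi$ and $\Sigma=I$, then (1) is false for all sufficiently small $\sigma>0$.

Stochastic dominance also gives control of the power.

**Corollary 1 (Sample size).** Under Assumptions 1 and 2, let $q\ge0$ and $0<\beta<1$. The test $Z>q$ has power at least $1-\beta$ whenever

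$$
N\ \ge\ \frac{\big(q+\sqrt{2.5\log(1/\beta)}\big)^2}{m\mu_*^2}.
$$

For $\Sigma=\lambda_{\min}I$, the least $N$ giving this power is $(1+o(1))\,q^2/(m\mu_*^2)$ as $q\to\infty$ with the other parameters fixed.

The sufficient sample size in Corollary 1 of Zhao et al. has $2m$ in place of $2.5$. It therefore does not decay like $1/m$.

**Remark 1 (Numerical illustration).** Take $p=11$, $\Sigma=I$, and $\gamma=\delta=1$, so that (1) is valid. The expectations below use $N=1000$. The sample sizes use $q=3.09$ and $\beta=0.01$.

| $\sigma$ | Bound (1) | Bound (4) | Rows, Zhao et al. | Rows, Corollary 1 |
|---|---|---|---|---|
| 0.5 | 39.1 | 49.8 | 64 | 17 |
| 1 | 20.7 | 35.4 | 228 | 34 |
| 2 | 7.5 | 20.9 | 1751 | 97 |

The failure in Proposition 1 occurs at the default parameters $\gamma=\delta=1/2$. For $N=1000$, $p=9$, $\Sigma=I$, and $\sigma=0.1$, we have $\mathbb EZ<25.9$, while the right side of (1) exceeds $26.9$.

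We next allow general data and noise.

**Theorem 2 (General data and noise).** Let Assumption 2 hold. Suppose that $X$ and $\varepsilon$ are independent and that at least one of them has the same law as its negative. Let $F$ be nondecreasing, with $\mathbb P(|u_{it}|\le a)\le F(a)$ for all $i$, $t$, and $a\ge0$.

1. If every $|w_{it}|$ has the law of a random variable $W$, then
$$
\mathbb EZ\ge\frac{\sqrt{mN}}2\,\mathbb E\big[(\gamma-F(W))_++(\gamma-F(W/\delta))_+\big].
$$
2. If $F$ is concave and $\frac1{mN}\sum_{i,t}\mathbb E|w_{it}|\le\sigma$, then
$$
\mathbb EZ\ge\frac{\sqrt{mN}}2\big[(\gamma-F(\sigma))_++(\gamma-F(\sigma/\delta))_+\big].
$$

If $F$ is a continuous distribution function with $F(0)=0$, each bound is attained under its hypotheses, for all $N$, $m$, $k$, and $\delta$.

**Remark 2 (Scope of Theorem 2).** For centered Gaussian rows one may take $F(a)=F_0(a/\sqrt\nu)$, where $\nu=\min_t\operatorname{Var}(u_{it})$. This variance can be positive when $\lambda_{\min}=0$. If the coefficients have densities bounded by $K$, one may take $F(a)=2Ka$.

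A sub-Gaussian assumption cannot replace control near zero. Take $p=5$ and $\gamma=1/2$. Let $u$ be uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$, and let $r$ be independent and uniform on $\{\pm1\}^3$. The rows are bounded and $\Sigma=I$. The selected coefficient is always zero, so $\mathbb EZ=0$. This contradicts the positive lower bound in Theorem 3 of Zhao et al.

### 3.2 Robustness with Recovered Bits

Guarantees proved under Assumption 2 do not transfer to the rank-based generator.

**Proposition 2 (Loss from rank-based bits).** Let Assumption 1 hold, and let $N$ be a multiple of $2^{\lceil m/2\rceil}$. Embed by the sign rule with rank-based bits, and evaluate (2) with the bits recovered from the attacked table. Then

$$
\mathbb EZ\le\sqrt{2N\big[2+\log(2+2\operatorname{tr}\Sigma/\sigma^2)\big]}.
$$

For $\Sigma=I$ and fixed $\sigma$, this is $O(\sqrt{N\log p})$ rather than order $\sqrt{mN}$.

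To state the guarantee for cell-based bits, choose $J$ with $2J\sigma\le\sqrt{\lambda_{\min}}$ and put

$$
\chi=\big(2J\sigma/\sqrt{\lambda_{\min}}\big)^J,
$$

with $\chi=1$ when $J=0$. This number bounds the probability that two attacked rows share a cell. For the sign rule, put $\kappa=1$ and $\mu=\mu_*$. For the periodic rule, put $\kappa=\sin(\omega\sqrt D)$ and $\mu=0.3\kappa$.

**Theorem 3 (Robustness with cell-based bits).** Use either rule with cell-based bits. Let $\alpha,\beta\in(0,1)$ and $z=\sqrt{2\log(1/\alpha)}$.

1. For every table chosen independently of the key, $\mathbb P(\widetilde Z\ge z)\le\alpha$.
2. Under Assumption 1, the attacked watermarked table satisfies $\mathbb P(\widetilde Z\ge z)\ge1-\beta$ whenever
$$
N\mu^2\ge\frac{48\kappa^2}\beta\qquad\text{and}\qquad\frac{mN\mu^2}{1+\kappa^2\chi N}\ge\frac{96(1+z)^2}\beta. \tag{6}
$$

The signal strength $\sqrt{mN}\,\mu$ is therefore retained, up to a constant factor, as long as $\kappa^2\chi N\le1$. Shuffling has no effect. If rows are deleted independently of the data, noise, and key, then $N$ is replaced by the number of surviving rows.

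### 3.3 Optimal Trade-off between Distortion and Detectability

**Corollary 2 (Sample size of the periodic rule).** There is a universal constant $C$ with the following property. Under Assumption 1, let $\alpha\le1/16$ and suppose that

$$
\log(1/\alpha)\le\frac{\beta m}{C\chi}. \tag{7}
$$

Then the periodic rule with test (3) has level $\alpha$ on every table, and has power at least $1-\beta$ whenever

$$
N\ge\frac C\beta\left[1+\Big(1+\frac{\sigma^2}D\Big)\frac{\log(1/\alpha)}m\right].
$$

For fixed $\alpha$ and $\beta$, condition (7) holds with $J=0$ once $m$ is large. It holds with $J=1$ once $\sigma/\sqrt{\lambda_{\min}}$ is small. It does not involve $D$.

**Theorem 4 (Limits for all watermarks).** Under Assumption 1, consider any embedding of distortion at most $D$, with any key independent of $(X,\varepsilon)$. Suppose a test has power at least $1-\beta>0$ on $X^{\rm wm}+\varepsilon$.

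1. If the test has level $\alpha$ on $X+\varepsilon$, then
$$
N\ge\frac{2\sigma^2}{mD}\big[(1-\beta)\log(1/\alpha)-\log2\big].
$$
This holds even if the test knows $X$ and the row order.
2. Suppose the test uses only the key and the unordered received rows, and has level $\alpha_N$ on every fixed table. Then $\log(1/\alpha_N)=o(N)$ as $N\to\infty$ with $p,\Sigma,\sigma,D,\beta$ fixed.

Fix $\beta\le1/2$, and suppose that $D\le\sigma^2$, $\alpha\le1/16$, and (7) holds. The first part then gives $N\ge\sigma^2\log(1/\alpha)/(2mD)$. Together with Corollary 2, this shows that the optimal number of rows is

$$
\Theta\!\left(1+\frac{\sigma^2\log(1/\alpha)}{mD}\right),
$$

with constants depending only on $\beta$. The second part shows that no order-invariant test valid on every table can keep this rate as $\alpha\to0$.

The sign score has a limitation that no embedding rule can remove.

**Proposition 3 (Limit of the sign score).** Under Assumptions 1 and 2, every embedding of distortion at most $D$ satisfies $\mathbb EZ\le4\sqrt{mN}\,(D/\lambda_{\min})^{1/3}$.

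For example, fix $\Sigma$ and let $D=\sigma^2\to0$. Any embedding then needs $\Omega(\sigma^{-4/3})$ rows for $\mathbb EZ$ to reach a fixed positive threshold. The periodic rule with test (3) needs only a bounded number of rows.

## 4 Discussion

Theorems 1 and 2 give the exact worst-case expected score of the Tab-Drw rule when the bits are known. Theorems 3 and 4 show that a spectral watermark can be order-optimal even when its bits must be recovered from noisy, shuffled rows.

Several limitations remain. Our proof of Corollary 2 gives $C=2\times10^4$, so it establishes a rate and does not supply practical sample sizes for narrow tables. We have not shown that (7) is the weakest possible restriction, or that the dependence on $\beta$ is optimal. The level in Theorem 3 is a probability over the key and is not conditional on a fixed key. All our attacks use noise independent of the table. Adaptive attacks, rounding, refitted normalization, and performance on real datasets require separate study.

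## Appendix A. Related Work

**Tabular watermarks.** Cui and Bi (2026) prove asymptotic distribution preservation and detection from subsets of rows. Xia et al. (2026) encode multi-bit messages. Che et al. (2026) impose a sinusoidal dependence during diffusion sampling and bound changes in spectral power through Wasserstein distance. These works concern different schemes and guarantees.

**Classical watermarking.** Periodic structure is central to quantization index modulation (Chen and Wornell, 2001). Furon (2007) derives sinusoidal scores, with embedding along their gradients, by optimizing asymptotic efficacy. Comesaña et al. (2008) study error exponents for Gaussian signals and attacks. In these settings the key is aligned with the positions of the signal. The new feature of Theorem 3 is a finite-sample guarantee without that alignment.

**Keys and validity.** Our cells adapt the column binning of Ngo et al. (2024) and grid hashing (Datar et al., 2004). Self-normalized sums of random signs go back at least to Efron (1969). Related normalizations appear in TraitMark (2026) and EigenMark (2026). Dao et al. (2026) call the property in the first part of Theorem 3 pointwise validity.

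**Proof techniques.** Theorem 1 uses the one-dimensional case of Anderson's (1955) inequality. The extremal example in Theorem 2 is a maximal-dependence construction in the spirit of Lai and Robbins (1976). The first part of Theorem 4 is a standard change of measure. The second adapts the covering method of Yang and Barron (1999), which Tang and Polyanskiy (2023) applied to permutation channels.

## Appendix B. Theoretical Analysis and Proofs

We use the bounded differences inequality in the following form (McDiarmid, 1989). Let $Y$ be a function of independent variables, and suppose that changing the $j$-th variable changes $Y$ by at most $d_j$. Then, for every real $\theta$,

$$
\mathbb Ee^{\theta(Y-\mathbb EY)}\le\exp\Big(\frac{\theta^2}8\sum_jd_j^2\Big). \tag{8}
$$

### B.1 Proof of Theorem 1

**Lemma 1 (Contribution of one coefficient).** Under Assumption 2, apply the sign rule and put $c_{it}=\mathbb E[\zeta_{it}\operatorname{sgn}v_{it}\mid X,\varepsilon]$. Then $c_{it}=0$ for $t\notin S_i$. For $t\in S_i$, writing $u=u_{it}$ and $w=w_{it}$,

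$$
c_{it}\ge\mathbf 1\{-|u|<w\operatorname{sgn}u<\delta|u|\},
$$

with equality if $v_{it}\neq0$ for both values of the bit. The average of this indicator over $\pm w$, or over $\pm u$, is

$$
\tfrac12\big(\mathbf 1\{|u|>|w|\}+\mathbf 1\{|u|>|w|/\delta\}\big). \tag{9}
$$

*Proof.* For $t\notin S_i$, or for $u=0$, the value $v_{it}$ does not depend on the bit. For $t\in S_i$ and $u>0$,

$$
c_{it}=\tfrac12[\operatorname{sgn}(u+w)-\operatorname{sgn}(-\delta u+w)].
$$

This is nonnegative, equals $1$ for $-u<w<\delta u$, and equals $0$ outside the closure of that interval. The case $u<0$ follows by reflection. If $|w|<\delta|u|$, both of $\pm w$ lie in $(-|u|,\delta|u|)$. If $\delta|u|\le|w|<|u|$, exactly one does. Otherwise neither does. This gives (9). ∎

Put $n_i(a)=\#\{t:|u_{it}|\le a\}$. Since $S_i$ indexes the $k$ smallest magnitudes,

$$
\#\{t\in S_i:|u_{it}|>a\}=(k-n_i(a))_+. \tag{10}
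$$

**Stochastic dominance.** Given $X$, the summands of (2) are independent signs. By Lemma 1, their means are $0$ for $t\notin S_i$ and $\rho(|u_{it}|)$ for $t\in S_i$, where

$$
\rho(a)=\tfrac12[F_0(a/\sigma)+F_0(\delta a/\sigma)].
$$

The conditional law of $Z$ thus depends only on the ordered magnitudes in each row. Since $\rho$ is increasing, this law increases stochastically with each ordered magnitude.

Write $\lambda=\lambda_{\min}$. As $\operatorname{Cov}(u_i)\succeq\lambda I$, we can represent $u_i$ as $\sqrt\lambda\,g_i+\eta_i$, where $g_i$ is a standard Gaussian vector independent of $\eta_i$. Given $\eta_i$, the coordinates are independent and

$$
\mathbb P(|u_{it}|\le a\mid\eta_i)\le F_0(a/\sqrt\lambda),
$$

because a centered interval has the largest Gaussian mass among intervals of its length. Apply the quantile coupling to each coordinate, conditionally on $\eta_i$. This gives i.i.d. copies $a_{it}$ of $|g|$ with $|u_{it}|\ge\sqrt\lambda\,a_{it}$ for all $i,t$. The order statistics obey the same inequalities, so $Z$ dominates $Z^\circ$.

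The two laws agree if $\operatorname{Cov}(u_i)=\lambda I$. Taking $r_i$ independent of $u_i$ with covariance $\lambda_{\max}I$ proves attainment.

**The mean.** Let $a_{(1)}\le\dots\le a_{(m)}$ be the order statistics of $m$ copies of $|g|$, independent of each other and of $g$. Given $g$, let $B$ be binomial with parameters $m$ and $F_0(s|g|)$. By (10),

$$
\sum_{j\le k}\mathbb EF_0(a_{(j)}/s)=\mathbb E\,\#\{j\le k:a_{(j)}>s|g|\}=\mathbb E(k-B)_+=mG(s). \tag{11}
$$

Substitution into the formula for $\rho$ gives $\mathbb EZ^\circ=\sqrt{mN}\mu_*$.

**Explicit bounds.** Rotational invariance of a planar Gaussian gives $\mathbb EF_0(s|g|)=\frac2\pi\arctan s$. Hence

$$
G(s)=\gamma-\frac2\pi\arctan s+\frac1m\mathbb E(B-k)_+. \tag{12}
$$

The last term is nonnegative and vanishes for $k=m$. Next, Jensen's inequality and $F_0(a)\le0.8a$ give

$$
G(s)\ge\mathbb E\big(\gamma-F_0(s|g|)\big)_+\ge\frac\gamma2F_0\Big(\frac{5\gamma}{8s}\Big)\ge\frac\gamma2F_0(5/8)\min\Big(1,\frac\gamma s\Big).
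$$

The final step uses concavity of $F_0$. Since $F_0(5/8)>0.4$, this proves (5). ∎

### B.2 Proof of Proposition 1

Choosing $\lambda=\lambda_{\min}$ in the integral in (1) gives

$$
2\mathcal I\big(s\sqrt{\lambda_{\min}}\big)\ge\frac s{\sqrt{1+s^2}}=\sin\theta,\qquad\theta=\arctan s,
$$

with equality when $\lambda_{\min}=\lambda_{\max}$. This also gives the $O(1/\sigma^2)$ estimate stated after Theorem 1.

**Part 1.** It suffices to show that $G(s)\ge\gamma(1-\sin\theta)$ for all $s>0$. For $s\le1$, concavity gives $\sin\theta\ge2\sqrt2\,\theta/\pi$. Thus $\gamma\sin\theta\ge2\theta/\pi$, and (5) applies.

For $s>1$, (11) shows that $y\mapsto G(1/y)$ is concave and tends to zero as $y\to0$. Therefore

$$
sG(s)\ge G(1)\ge\gamma(1-1/\sqrt2).
$$

With $c=\sin\theta$, we have $[s(1-c)]^2=c^2(1-c)/(1+c)$. Its logarithmic derivative $2/c-2/(1-c^2)$ is negative on $[1/\sqrt2,1)$. Hence $s(1-\sin\theta)\le1-1/\sqrt2$, which completes this case.

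**Part 2.** Since $k\ge1$, we have $\mathbb E(B-k)_+\le\mathbb E\binom B2=O(s^2)$ as $s\to0$. For $\Sigma=I$, (12) yields

$$
\frac{\mathbb EZ}{\sqrt{mN}}=\gamma-\frac{(1+1/\delta)\sigma}\pi+O(\sigma^2).
$$

The corresponding value in (1) is $\gamma-\gamma(1+1/\delta)\sigma/2+O(\sigma^3)$. It is larger for small $\sigma$ when $\gamma<2/\pi$. ∎

For the counterexample in Remark 1, $m=4$ and $k=2$. Using $(B-2)_+\le\binom B3$ and $F_0(a)\le a\sqrt{2/\pi}$ in (12) gives

$$
G(s)\le\frac12-\frac2\pi\arctan s+\frac{8s^3}{\pi^2}.
$$

Thus $\mu_*<0.4092$, whereas $\gamma[1-\mathcal I(0.1)-\mathcal I(0.2)]>0.4260$.

### B.3 Proof of Corollary 1

By Theorem 1, it suffices to consider $Z^\circ$. Given $X$, (8) bounds the moment generating function of $Z^\circ-\mathbb E[Z^\circ\mid X]$ by $e^{\theta^2/2}$.

The quantity $\sqrt{mN}\,\mathbb E[Z^\circ\mid X]$ adds the $k$ smallest values of $\rho(|u_{it}|)\in[0,1]$ in each row. The $u_{it}$ are independent, and changing one of them changes this sum by at most $1$. A second use of (8) gives

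$$
\mathbb Ee^{\theta(Z^\circ-\mathbb EZ^\circ)}\le e^{\theta^2/2+\theta^2/8}.
$$

Each tail at distance $x$ from the mean therefore has probability at most $e^{-2x^2/5}$. The lower tail gives the sufficient condition. The upper tail shows that power $1-\beta$ requires

$$
\sqrt{mN}\mu_*\ge q-\sqrt{2.5\log(1/(1-\beta))}.
$$

The two conditions together give the asymptotic statement. ∎

### B.4 Proof of Theorem 2

Negating $X$ does not change the sets $S_i$. Lemma 1 and the symmetry assumption therefore give

$$
\mathbb EZ\ge\frac1{2\sqrt{mN}}\sum_{\tau\in\{1,\,1/\delta\}}\sum_i\mathbb E\,\#\{t\in S_i:|u_{it}|>\tau|w_{it}|\}, \tag{13}
$$

where both values of $\tau$ are counted even if $\delta=1$.

**Part 1.** By independence and linearity of expectation, we may replace every $|w_{it}|$ in (13) by a single copy of $W$ independent of $X$. By (10) and Jensen's inequality conditional on $W$, each expected count is

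$$
\mathbb E(k-n_i(\tau W))_+\ge m\,\mathbb E(\gamma-F(\tau W))_+.
$$

**Part 2.** Each count is at least $k-\sum_t\mathbf 1\{|u_{it}|\le\tau|w_{it}|\}$. By independence and concavity, the expected sum of the counts over all rows is at least

$$
Nk-\sum_{i,t}\mathbb EF(\tau|w_{it}|)\ge mN(\gamma-F(\tau\sigma)).
$$

This expected sum is also nonnegative, which proves the bound.

**Attainment.** Let the $U_i$ be independent and uniform on $[0,1]$. Set

$$
|u_{it}|=F^{-1}\big((U_i+t/m)\bmod1\big),
$$

attach independent uniform signs, and take $r_i=0$. Each magnitude has the continuous distribution function $F$, so (13) is an equality. Almost surely, $n_i(a)$ equals $\lfloor mF(a)\rfloor$ or $\lceil mF(a)\rceil$, and its mean is $mF(a)$. The function $(k-\cdot)_+$ is affine between consecutive integers. Hence Part 1 holds with equality. Taking the $w_{it}$ uniform on $\{\pm\sigma\}$ gives equality in Part 2. ∎

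### B.5 Proof of Proposition 2

Let $s_i=\langle a,x_i^{\rm wm}+\varepsilon_i\rangle$, and let $B_i$ be the recovered bin. Write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.

**Information in the ranking statistic.** The projection of $a$ onto the $r$-coordinates is $(a+\check a)/2$, where $\check a_n=a_{-n\bmod p}$. Its squared norm is at least $\|a\|^2/2$, because $a$ has nonnegative entries. Given $(X^{\rm wm},w)$, the $s_i$ are therefore independent Gaussians with a common variance $\tau^2\ge\sigma^2\|a\|^2/2$.

The sign rule does not increase row norms, so $\mathbb Es_i^2\le\|a\|^2(\operatorname{tr}\Sigma+\sigma^2)$. Gaussians maximize entropy at a given second moment. Data processing now gives

$$
I(B;v)\le I(s;X^{\rm wm},w)\le NI_0,\qquad I_0=\tfrac12\log(2+2\operatorname{tr}\Sigma/\sigma^2).
$$

**Information in one row.** Write $N=n2^d$. For $0\le j<2^d$, an integer rank satisfies $R\ge j(N-1)/2^d$ exactly when $R\ge jn$. Thus each bin contains $n$ rows. Ties have probability zero, and exchangeability makes $B$ uniform over all such assignments. Using $N!\ge(N/e)^N$ and $n!\le n^n$, we get $H(B)\ge Nd\log2-N$. Also,

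$$
H(B\mid v)\le\sum_iH(B_i\mid v_i)=N\big(d\log2-I(B_1;v_1)\big).
$$

It follows that $I(B_1;v_1)\le I_0+1$.

**The expected score.** The Gray digits $\Gamma_1,\dots,\Gamma_d$ of $B_1$ are independent and uniform, so $\sum_jI(\Gamma_j;v_1)\le I_0+1$. Let $\phi_t$ be the expected product of $\operatorname{sgn}v_{1t}$ and its recovered bit. Pinsker's inequality gives $\phi_t^2\le2I(\Gamma_{\lceil t/2\rceil};v_1)$. Each digit is used at most twice, so $\sum_t\phi_t^2\le4(I_0+1)$. By the Cauchy–Schwarz inequality,

$$
\mathbb EZ=\sqrt{N/m}\,\sum_t\phi_t\le2\sqrt{N(I_0+1)}.\qquad∎
$$

### B.6 Proof of Theorem 3

For a fixed table, $M$ does not depend on the key. Unless $M=0$, the score (3) is a sum of independent uniform signs whose squared weights add to one. By (8), $\mathbb P(\widetilde Z\ge z)\le e^{-z^2/2}=\alpha$. This proves Part 1. For Part 2 we need a lemma.

**Lemma 2 (Stability and mass of cells).** Under Assumption 1, $\mathbb P(b_i'=b_i\mid u_i)\ge1/2$ and $\max_b\mathbb P(b_i'=b)\le\chi$.

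*Proof.* The case $J=0$ is immediate. Otherwise, condition on $u_i$. The conditional covariance of $r_i$ is a Schur complement, so it is at least $\lambda_{\min}I$. Each $r_{ij}$ thus has a unimodal density $f\le0.4/\sqrt{\lambda_{\min}}$.

For every $x$, we have $\sum_nf(x+n\ell)\le1/\ell+\max f$. Indeed, each term other than a largest one is at most the average of $f$ over the adjacent interval in the direction of that largest term.

The $j$-th cell label can change only if a point of $\ell\mathbb Z$ lies between $r_{ij}$ and $r_{ij}+w_{ij}'$. Given $w_{ij}'$, this has probability at most $|w_{ij}'|(1/\ell+\max f)$. Since $\mathbb E|w_{ij}'|\le0.8\sigma$, a union bound gives

$$
\mathbb P(b_i'\ne b_i\mid u_i)\le0.8J\sigma\Big(\frac1{2.5J\sigma}+\frac{0.4}{\sqrt{\lambda_{\min}}}\Big)\le0.48.
$$

Finally, a cell has volume $(5J\sigma)^J$. The first $J$ coordinates of $r_i+w_i'$ have joint density at most $(2\pi\lambda_{\min})^{-J/2}$. As $5/\sqrt{2\pi}<2$, the second claim follows. ∎

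**Separating the data from the key.** Let $u_{it}^\pm$ be the output of the embedding rule for bit $\pm1$. It does not depend on the other bits. Define

$$
h_{it}=\frac{\psi(u_{it}^++w_{it})+\psi(u_{it}^-+w_{it})}2,\qquad
c_{it}=\frac{\psi(u_{it}^++w_{it})-\psi(u_{it}^-+w_{it})}2.
$$

These are functions of $(u_i,w_i)$, and $\psi(v_{it})=h_{it}+\xi_{b_i,t}c_{it}$. They have two properties.

* **(P1)** We have $|h_{it}|\le1$. Negating $(x_i,\varepsilon_i)$ negates $h_{it}$ and preserves $b_i'$.
* **(P2)** We have $|c_{it}|\le\kappa$, $\mathbb E[c_{it}\mid u_i]\ge0$, and $\sum_t\mathbb Ec_{it}\ge m\mu$.

Property (P1) holds because $\psi$ is odd, $b$ is even, and negating $u_i$ replaces $u_{it}^\pm$ by $-u_{it}^\mp$. For the sign rule, (P2) follows from Lemma 1 and Theorem 1. For the periodic rule,

$$
c_{it}=\kappa\operatorname{sgn}(\cos\omega u_{it})\cos\big(\omega(u_{it}+w_{it})\big),\qquad
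\mathbb E[c_{it}\mid u_i]=\kappa e^{-\omega^2\sigma^2/2}|\cos\omega u_{it}|.
$$

A centered Gaussian has a positive characteristic function, so $\mathbb E|\cos\omega u_{it}|\ge\mathbb E\cos^2\omega u_{it}\ge1/2$. Since $\omega\sigma\le1$ and $e^{-1/2}/2>0.3$, (P2) follows.

Put $L_{b,t}=\sum_{i:b_i'=b}h_{it}$. The numerator of (3) equals $A_1+A_2+A_3$, where

$$
A_1=\sum_{i:\,b_i'=b_i}\sum_tc_{it},\qquad
A_2=\sum_{b,t}\xi_{b,t}L_{b,t},\qquad
A_3=\sum_{i:\,b_i'\ne b_i}\sum_t\xi_{b_i,t}\xi_{b_i',t}c_{it}.
$$

**The signal term.** Given $u_i$, the event $b_i'=b_i$ is independent of $w_i$. By Lemma 2 and (P2), each row contributes mean at least $m\mu/2$ to $A_1$. These contributions are independent and bounded in absolute value by $m\kappa$. Chebyshev's inequality and (6) give

$$
\mathbb P(A_1<mN\mu/4)\le\frac{16\kappa^2}{N\mu^2}\le\frac\beta3. \tag{14}
$$

**The remaining terms.** By (P1), $\mathbb E[h_{it}\mid b_i']=0$. Products from distinct rows therefore have mean zero, and

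$$
\mathbb EA_2^2=\mathbb E\|L\|^2\le mN.
$$

Given $(X,\varepsilon)$, distinct products of key signs are orthonormal. Hence $A_2$ and $A_3$ are orthogonal, and

$$
\mathbb EA_3^2\le m\kappa^2\sum_{i,j}\mathbb P\big(\{b_i,b_i'\}=\{b_j,b_j'\}\big)\le m\kappa^2(N+2\chi N^2).
$$

The last step uses $\mathbb P(b_j'\in\{b_i,b_i'\})\le2\chi$ for $i\ne j$. With $V=2mN(1+\kappa^2\chi N)$, we obtain $\mathbb E(A_2+A_3)^2\le V$.

**The denominator.** Given $(X,\varepsilon)$, the difference $M_{b,t}-L_{b,t}$ has mean zero over the key. Its absolute value is at most $\kappa\,\#\{i:b_i'=b\}$. Thus

$$
\mathbb E\|M\|^2\le mN+m\kappa^2\sum_{i,j}\mathbb P(b_i'=b_j')\le mN+m\kappa^2(N+\chi N^2)\le V.
$$

**Conclusion.** Put $T=\sqrt{3V/\beta}$. By Markov's inequality and (14), with probability at least $1-\beta$ we have

$$
A_1\ge mN\mu/4,\qquad|A_2+A_3|\le T,\qquad\|M\|\le T.
$$

The second condition in (6) is equivalent to $mN\mu/4\ge(1+z)T$. On this event the numerator is at least $zT>0$. Therefore $M\neq0$ and $\widetilde Z\ge z$. ∎

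### B.7 Proof of Corollary 2

Since $\omega\sqrt D\le1$, concavity of the sine gives $\kappa^2\ge0.7D/(D+\sigma^2)$. The first condition in (6) holds once $N\ge534/\beta$. For the second, we have $(1+z)^2\le6\log(1/\alpha)$ and

$$
\frac{mN\mu^2}{1+\kappa^2\chi N}\ge0.045\,m\min\{\kappa^2N,\,1/\chi\}.
$$

It therefore suffices that $m\kappa^2N$ and $m/\chi$ are both at least $12800\log(1/\alpha)/\beta$. The hypotheses with $C=2\times10^4$ ensure all three requirements. ∎

### B.8 Proof of Theorem 4

Suppose a test rejects with probability at least $1-\beta$ under $P$ and at most $\alpha$ under $P'$. Data processing gives

$$
\mathrm{KL}(P\|P')\ge(1-\beta)\log(1/\alpha)-\log2. \tag{15}
$$

**Part 1.** Under both hypotheses, generate $X$, the key, and $X^{\rm wm}$ in the same way. Conditionally on them, the received table is Gaussian with covariance $\sigma^2I$ and mean $X^{\rm wm}$ or $X$. The divergence of the joint laws is

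$$
\frac{\mathbb E\|X^{\rm wm}-X\|_F^2}{2\sigma^2}\le\frac{mND}{2\sigma^2}.
$$

Now apply (15).

**Part 2.** Fix $\tau,\eta>0$. For a multiset $\mathcal M$ of $N$ points in $\tau\mathbb Z^p$, let $Q_{\mathcal M}$ be the law obtained by ordering its points uniformly at random and adding the noise. Define probability weights

$$
\pi(\mathcal M)\propto\exp\Big(-\eta\sum_{x\in\mathcal M}(1+\|x\|^2)\Big).
$$

Their normalizing constant is at most

$$
e^{K}:=\prod_{x\in\tau\mathbb Z^p}\big(1-e^{-\eta(1+\|x\|^2)}\big)^{-1}.
$$

This product is finite and does not depend on $N$. Put $Q=\sum_{\mathcal M}\pi(\mathcal M)Q_{\mathcal M}$. A table drawn from $Q$ independently of the key is rejected with probability at most $\alpha_N$.

Given $X^{\rm wm}$, let $P_{X^{\rm wm}}$ be the law of the attacked table after a uniform shuffle. Shuffling does not change the power. Round the rows of $X^{\rm wm}$ to $\tau\mathbb Z^p$, and call the resulting multiset $\mathcal M$. Rounding changes each entry by at most $\tau/2$. Joint convexity of divergence and the inequality $Q\ge\pi(\mathcal M)Q_{\mathcal M}$ give

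$$
\mathrm{KL}(P_{X^{\rm wm}}\|Q)\le\frac{Np\tau^2}{8\sigma^2}+\eta\sum_{x\in\mathcal M}(1+\|x\|^2)+K.
$$

Moreover, $\mathbb E\sum_{x\in\mathcal M}\|x\|^2\le3N(\operatorname{tr}\Sigma+mD+p\tau^2/4)$. Average over the key and $X^{\rm wm}$, and apply (15) to the joint laws. This yields

$$
(1-\beta)\limsup_{N\to\infty}\frac{\log(1/\alpha_N)}N\le\frac{p\tau^2}{8\sigma^2}+\eta\big[1+3(\operatorname{tr}\Sigma+mD+p\tau^2/4)\big].
$$

Letting $\eta$ and $\tau$ tend to zero proves the claim. ∎

### B.9 Proof of Proposition 3

Put $\Delta_{it}=u_{it}^{\rm wm}-u_{it}$. The variable $\zeta_{it}\operatorname{sgn}(u_{it}+w_{it})$ has mean zero. Embedding changes it by at most $2$, and only if $|u_{it}+w_{it}|\le|\Delta_{it}|$. The case $D=0$ is now immediate.

The density of $u_{it}+w_{it}$ is at most $0.4/\sqrt{\lambda_{\min}}$. For every $\tau>0$, Markov's inequality therefore gives

$$
\frac{\mathbb EZ}{\sqrt{mN}}\le\frac2{mN}\sum_{i,t}\big[\mathbb P(|u_{it}+w_{it}|\le\tau)+\mathbb P(|\Delta_{it}|>\tau)\big]\le\frac{1.6\,\tau}{\sqrt{\lambda_{\min}}}+\frac{2D}{\tau^2}.
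$$

Taking $\tau=(D\sqrt{\lambda_{\min}})^{1/3}$ completes the proof. ∎
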